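# A Čencov Characterization of Flat Divergences on Conditional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all dually flat structures, and all Bregman divergences in arbitrary coordinates, on the cone of positive conditional models that are invariant under Lebanon's congruent embeddings. An invariant metric, specified by three functions $A,B,C$ of the total mass $\tau$, carries such a structure exactly when $B/C$ is constant or the curve $\tau^2(B,C)$ runs along a straight line without stopping. The classification holds for any number $d$ of successive conditionings, and on joint distributions it gives exactly $2^d$ flat divergences for each invariant metric. Requiring in addition data processing and additivity over examples leaves the $\alpha$-divergences and one further ray of divergences. The learning problems on this ray begin at AdaBoost and converge to logistic regression.

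## 1 Introduction

Information geometry rests on two structures, a metric and a dually flat pair of connections. The second supplies the canonical divergence, the Pythagorean theorem, and the duality between maximum likelihood and maximum entropy. For probability distributions both are fixed by the invariance axioms of Čencov (1982), which lead to the Fisher metric and, among the flat geometries, to that of the relative entropy. See Amari and Nagaoka (2000) for an account.

Campbell (1986) carried the characterization of the metric over to positive measures, and Lebanon (2004) to positive conditional models. In the conditional case the invariant metrics depend on three free functions $A,B,C$. One choice agrees to second order with the $I$-divergence, whose constrained minimization yields AdaBoost and logistic regression (Lebanon and Lafferty, 2001; see also Collins et al., 2002). These procedures, however, depend on the divergence itself and on its flatness. This suggests a question that to our knowledge has not been raised: which of the invariant conditional metrics come from an invariant flat divergence, and what are these divergences?

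The closest earlier results concern unconditional models. Amari (2009) characterized the $\alpha$-divergences as the flat $f$-divergences of positive measures, working with divergences that are sums over outcomes. Jiao et al. (2014) removed the sum assumption on the simplex, for divergences that are Bregman in the usual linear coordinates. Schwachhöfer et al. (2017) classified the invariant tensors of all orders. For conditional models, Montúfar et al. (2014) refined Lebanon's theorem, again at the level of metrics. Dual connections on warped products were studied by Todjihounde (2006) and by Fujitani (2022), who treats cones over a dually flat fibre. Our curvature computation is of the same kind, but applies to an iterated product whose fibres need not be flat.

In this paper we answer the question completely, with no assumption of decomposability, homogeneity or preferred coordinates. We allow any number $d$ of successive conditionings, so that $d=1$ is Campbell's setting and $d=2$ is Lebanon's. All sample spaces are finite, all models strictly positive and all divergences smooth.

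Section 2 recalls dually flat geometry and Section 3 describes conditional manifolds and their morphisms. Section 4 constructs two families of divergences. Section 5 proves that these exhaust the invariant flat divergences and decides which of them satisfy data processing. Section 6 derives the consequences for AdaBoost and logistic regression.

## 2 Relevant Concepts from Dually Flat Geometry

The standard facts quoted in this section may be found in Eguchi (1992) and Amari and Nagaoka (2000).

A statistical structure on a manifold $\mathcal M$ is a Riemannian metric $g$ together with a symmetric $3$-tensor $T$. With $\nabla^\circ$ the Levi-Civita connection, it defines a torsion-free connection by

$$g(\nabla_XY,Z)=g(\nabla^\circ_XY,Z)-\tfrac12T(X,Y,Z).\tag{1}$$

The dual connection $\nabla^*$ is obtained by replacing $T$ with $-T$. The curvature of $\nabla$ vanishes if and only if that of $\nabla^*$ does, and the structure is then called dually flat.

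**Definition 1.** *A divergence is a smooth function $D:\mathcal M\times\mathcal M\to[0,\infty)$, vanishing exactly on the diagonal, for which $g(X,Y)=-X\bar YD$ is positive definite. Here a bar denotes differentiation in the second argument, and the result is evaluated on the diagonal.*

A divergence induces a statistical structure $(g,T)$ through

$$g(\nabla_XY,Z)=-XY\bar ZD.\tag{2}$$

Its reverse, $(M,N)\mapsto D(N,M)$, induces $(g,-T)$.

**Definition 2.** *A divergence is flat if there are smooth functions $\psi,\varphi,\theta_i,\eta_i$ such that*

$$D(M,N)=\psi(M)+\varphi(N)-\sum_{i=1}^{\dim\mathcal M}\theta_i(M)\eta_i(N).\tag{3}$$

In other words, $D$ is a Bregman divergence in some coordinate system $\theta$.

**Proposition 1.** *On a connected manifold, a flat divergence induces a dually flat structure and is determined by it.*

*Proof.* We have $g=\sum d\theta_i\otimes d\eta_i$, so $\theta$ and $\eta$ are local coordinates. By (2) the $d\theta_i$ are $\nabla$-parallel, and likewise the $d\eta_i$ are $\nabla^*$-parallel. Hence both connections are flat.

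The mixed differential $-\sum d\theta_i(M)\otimes d\eta_i(N)$ of $D$ is parallel for $\nabla\times\nabla^*$ and equals $-g$ on the diagonal. Two flat divergences with the same structure therefore differ by a function $a(M)+b(N)$. This function vanishes on the diagonal together with its first derivatives, so it is zero. □

On the simplex $\mathbb P_{n-1}$ of positive distributions on $n$ points we use the divergences

$$K_s(p,q)=\frac{1-\sum_ip_i^sq_i^{1-s}}{s(1-s)},\qquad K_1(p,q)=K_0(q,p)=\sum_ip_i\log\frac{p_i}{q_i}.$$

They are $f$-divergences, so stochastic maps do not increase them. The divergence $K_s$ induces the Fisher metric $h(V,W)=\sum V_iW_i/p_i$ and the tensor $(1-2s)\sum U_iV_iW_i/p_i^2$. Its connection $\nabla^{(s)}$ is the $\alpha$-connection with $\alpha=1-2s$, given on constant vector fields by $[\nabla^{(s)}_VW]_i=(s-1)(V_iW_i/p_i-p_ih(V,W))$. It satisfies

$$R^{(s)}(U,V)W=s(1-s)\big(h(V,W)U-h(U,W)V\big),\tag{4}$$

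$$\nabla^{(s)}d\log p_i=-s\,(d\log p_i)^2-(1-s)h,\qquad \|d\log p_i\|_h^2=\frac1{p_i}-1.\tag{5}$$

## 3 Conditional Manifolds and Their Markov Morphisms

Fix $d\ge1$. For $\mathbf n=(n_1,\dots,n_d)$ with all $n_l\ge2$, let $\mathcal M_{\mathbf n}=\mathbb R_+^{n_1\times\cdots\times n_d}$ be the cone of positive arrays. A word is a sequence $x=x_1\cdots x_l$ with $1\le x_j\le n_j$, of length $|x|=l\le d$. For $1\le l\le d$, a word of length $l-1$ is called a context of stage $l$.

For $M\in\mathcal M_{\mathbf n}$ we write $\tau=|M|$ for the sum of the entries, $P=M/\tau$, and $P(x)$ for the probability of the prefix $x$. The distribution of the letter following the context $x$ is $p^x$, and

$$p_j(x)=\frac{P(x_1\cdots x_j)}{P(x_1\cdots x_{j-1})},\qquad 1\le j\le|x|.$$

For a second model $N$ the same quantities are denoted by $\sigma,Q,q^x,q_j(x)$.

The coordinates $\tau,\{p^x\}$ identify $\mathcal M_{\mathbf n}$ with the product of a half-line and one simplex for each context. We call these the factors of $\mathcal M_{\mathbf n}$ and assign stage $0$ to the half-line. For a tangent vector $X$ put

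$$X_0=X\log\tau,\qquad X_l(x)=X\log p_l(x).$$

These are random variables under $P$, whose expectation we denote by $\mathbb E$.

**Definition 3.** *A Markov morphism is a map $f:\mathcal M_{\mathbf n}\to\mathcal M_{\mathbf n'}$ of the form*

$$[f(M)](z)=\sum_{|x|=d}M(x)\prod_{l=1}^dS_l(z_l\mid x_1\cdots x_l),$$

*where the $S_l$ are stochastic kernels. It is a congruent embedding if, for every $l$ and every context $x$ of stage $l$, the supports of $S_l(\cdot\mid xi)$, $1\le i\le n_l$, partition $\{1,\dots,n_l'\}$.*

For $d=2$ the congruent embeddings are those of Lebanon (2004). He also allows matrices with one row. These embed in matrices with two rows, so an invariant structure on them is determined by the cases considered here.

For a congruent embedding, each $z$ arises from a single word $x=\pi(z)$, and $x_l$ depends only on $z_1\cdots z_l$. The conditional probabilities of $f(M)$ are $p_l(x)S_l(z_l\mid x_1\cdots x_l)$. Hence

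$$(f_*X)_l=X_l\circ\pi.\tag{6}$$

The map $\pi$ itself defines a Markov morphism, which is a left inverse of $f$.

**Definition 4.** *A family of tensors or divergences, one on each $\mathcal M_{\mathbf n}$, is invariant if it is preserved by pull-back through every congruent embedding. A family of divergences is monotone if $D(f(M),f(N))\le D(M,N)$ for every Markov morphism $f$.*

We usually omit the word family. Because of the left inverses, a monotone divergence is invariant. By (2), an invariant divergence induces an invariant statistical structure.

Lebanon's theorem states that for $d=2$ the invariant metrics are

$$g_M(\partial_{ab},\partial_{a'b'})=A(\tau)+\delta_{aa'}\Big(\frac{\tau}{|M_a|}B(\tau)+\delta_{bb'}\frac{\tau}{M_{ab}}C(\tau)\Big),\tag{7}$$

where $M_a$ is the $a$th row of $M$. In our notation this reads $g(X,X)=\sum_{l=0}^2c_l\,\mathbb E[X_l^2]$, with

$$c_0=\tau^2(A+B+C),\qquad c_1=\tau^2(B+C),\qquad c_2=\tau^2C.\tag{8}$$

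## 4 Two Families of Divergences on Conditional Models

Let $\theta,\eta\in C^\infty(\mathbb R_+)$ satisfy $\theta'\eta'>0$. They define a flat divergence between masses,

$$D_0(\tau,\sigma)=\int_\sigma^\tau(\eta(t)-\eta(\sigma))\,\theta'(t)\,dt=\psi(\tau)+\varphi(\sigma)-\theta(\tau)\eta(\sigma),$$

where $\psi'=\eta\theta'$ and $\varphi=\theta\eta-\psi$. For exponents $s_1,\dots,s_d\in\mathbb R$ put

$$\omega_x=\prod_{j\le|x|}p_j(x)^{s_j}q_j(x)^{1-s_j},\qquad\Delta_l=\sum_{|x|=l-1}\omega_xK_{s_l}(p^x,q^x),\qquad H=\sum_{|x|=d}\omega_x.$$

Since $s_l(1-s_l)\Delta_l=\sum_{|x|=l-1}\omega_x-\sum_{|x|=l}\omega_x$, we have

$$\sum_{l=1}^ds_l(1-s_l)\Delta_l=1-H.\tag{9}$$

**Definition 5.** *A divergence of power type is*

$$D(M,N)=D_0(\tau,\sigma)+\theta(\tau)\eta(\sigma)\big(1-H(P,Q)\big),\tag{10}$$

*where $s_l(1-s_l)\theta\eta>0$ on $\mathbb R_+$ for every $l$.*

**Definition 6.** *A divergence of logarithmic type is*

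$$D(M,N)=D_0(\tau,\sigma)+\sum_{l=1}^dc_l(\tau)\Delta_l(P,Q),\tag{11}$$

*where every $s_l\in\{0,1\}$, every $c_l$ is a positive function in $\operatorname{span}\{1,\theta\}$, and $c_l/c_j$ is constant whenever $j<l$ and $s_j=1$.*

Reversing the arguments exchanges $\theta$ with $\eta$ and $s_l$ with $1-s_l$, so the power type is closed under reversal. By (9), both types and their reverses have the form

$$D(M,N)=D_0(\tau,\sigma)+\sum_{l=1}^du_l(\tau)v_l(\sigma)\Delta_l(P,Q),\qquad u_l,v_l>0.\tag{12}$$

## 5 A Čencov Characterization of Flat Structures on Conditional Manifolds

We first put an arbitrary invariant structure into a normal form, and then solve the equations that express the vanishing of its curvature.

### 5.1 Three Useful Propositions

The first proposition uses the method of Campbell and Lebanon: compute at uniform arrays by symmetry, and pull back to rational ones.

**Proposition 2.** *An invariant statistical structure has the form*

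$$g(X,X)=\sum_{l=0}^dc_l(\tau)\,\mathbb E[X_l^2],\qquad T(X,X,X)=\sum_{0\le j\le l\le d}t_{jl}(\tau)\,\mathbb E[X_jX_l^2],\tag{13}$$

*with smooth functions $c_l>0$ and $t_{jl}$ that do not depend on $\mathbf n$.*

*Proof.* Each expectation in (13) is invariant by (6). We give the argument for $T$. The argument for $g$ is the same with one vector fewer.

Consider the uniform array of mass $\tau$ in $\mathcal M_{(n,\dots,n)}$, $n\ge3$. For a context $z$, let $\Gamma_z$ be the group of congruent embeddings that permute the letter following $z$. It fixes the array, permutes the coordinates of the factor $z$, and acts trivially on all factors other than $z$ and its extensions. A vector tangent to the factor $z$ averages to zero under $\Gamma_z$.

Let each of $X,Y,Z$ be tangent to a single factor, not all to the half-line. Let $z$, the factor of $Z$, have the largest stage of the three. If neither $X$ nor $Y$ belongs to the factor $z$, averaging over $\Gamma_z$ gives $T(X,Y,Z)=0$. Suppose then that $Y$ does.

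If $X$ does too, then $T(X,Y,Z)$ is a multiple of the sum of the coordinatewise products of $X,Y,Z$, since up to scale this is the only permutation-invariant trilinear form on zero-sum vectors. Otherwise $\Gamma_z$ fixes $X$, and $T(X,Y,Z)=L(X)h(Y,Z)$ with $L$ linear. When $X$ belongs to a context $x$ that is not a prefix of $z$, averaging over $\Gamma_x$ gives $L(X)=0$. When $x$ is a proper prefix of $z$, of stage $j$, averaging over the subgroup of $\Gamma_x$ that fixes $z_j$ shows that $L(X)$ is a multiple of $X_j(z)$. When $X$ is tangent to the half-line, $L(X)$ is a multiple of $X_0$.

The groups $\Gamma_z$ together act transitively on the contexts of each stage, so these multiples depend only on the stages involved. Thus (13) holds at the uniform array. Its coefficients are unique, since for $n\ge3$ each term is non-zero on a different kind of triple.

Now suppose that all conditional probabilities of $M$ are multiples of $1/n$. Taking $S_l(\cdot\mid xi)$ uniform on a block of $np^x_i$ letters gives a congruent embedding that sends $M$ to the uniform array. Hence (13) holds at $M$ with the coefficients found for $n$. Embedding the uniform arrays of sizes $n$ and $n'$ in that of size $nn'$ shows that the coefficients do not depend on $n$. They are smooth because $T$ is, and (13) extends to all $M$ by continuity. □

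Let $\rho$ be arc length on the half-line, so that $d\rho^2=c_0\,d\tau^2/\tau^2$. Write $\partial=\partial/\partial\rho$, and use a dot for this derivative. Then

$$g=d\rho^2+\sum_xw_xh_x,\qquad w_x=c_l(\tau)P(x)\ \text{ for $x$ of stage $l$},$$

where $h_x$ is the Fisher metric of the factor $x$. Let $\mathcal B_l$ be the product of the factors of stage less than $l$. Vector fields on a factor or on $\mathcal B_l$ are regarded as fields on $\mathcal M_{\mathbf n}$. We write $\zeta^\sharp$ for the vector field that is $g$-dual to a one-form $\zeta$.

**Proposition 3.** *For an invariant statistical structure there are smooth functions $\gamma,\mu_l,\nu_l,s_l$ and $e_{jl}$ $(1\le j<l)$ of the mass, independent of $\mathbf n$, with $\mu_l+\nu_l=\dot c_l/c_l$ and the following property. For a context $x$ of stage $l$ put*

$$\xi_x=\mu_l\,d\rho+\sum_{1\le j<l}e_{jl}\,d\log p_j(x),\qquad\zeta_x=\nu_l\,d\rho+\sum_{1\le j<l}(1-e_{jl})\,d\log p_j(x).$$

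*If $V,W$ are fields on the factor $x$ and $X$ is a field on $\mathcal B_l$, then*

$$\nabla_\partial\partial=\gamma\partial,\qquad\nabla_XV=\nabla_VX=\xi_x(X)V,\qquad\nabla_VW=\nabla^{(s_l)}_VW-w_xh(V,W)\zeta_x^\sharp.\tag{14}$$

*Covariant derivatives between distinct factors of the same stage vanish. The formulas for $\nabla^*$ are obtained by replacing $(\gamma,\xi_x,\zeta_x,s_l)$ with $(-\gamma,\zeta_x,\xi_x,1-s_l)$.*

*Proof.* We evaluate (1) on fields belonging to single factors. Both terms on its right side vanish when the three factors are distinct. They also vanish when exactly two of the fields belong to the half-line. When all three equal $\partial$, we obtain a function $\gamma$ of the mass.

Let $V,W$ belong to the factor $x$ of stage $l$, and $X$ to a different factor. The Koszul formula and the polarization of (13) give

$$g(\nabla_X^\circ V,W)=-g(\nabla^\circ_VW,X)=\tfrac12(Xw_x)h(V,W),$$

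$$T(X,V,W)=\tfrac13P(x)h(V,W)\sum_{0\le j<l}t_{jl}X_j(x).$$

Define $\xi_x(X)=\frac12X\log w_x-\frac1{6c_l}\sum_{0\le j<l}t_{jl}X_j(x)$ and $\zeta_x=d\log w_x-\xi_x$. These forms have the stated shape, and

$$g(\nabla_XV,W)=\xi_x(X)g(V,W),\qquad g(\nabla_VW,X)=-\zeta_x(X)g(V,W).$$

Finally, define $s_l$ by $t_{ll}=(1-2s_l)c_l$. For three fields on the factor $x$ we then get $g(\nabla_VW,U)=w_xh(\nabla^{(s_l)}_VW,U)$. Together these identities give (14). Changing the sign of $T$ gives the statement about $\nabla^*$. □

**Proposition 4.** *Every function of the form (12) is an invariant divergence. Its structure has $d\rho^2=\theta'\eta'\,d\tau^2$, the given exponents $s_l$, and*

$$c_l=u_lv_l,\qquad\gamma=\ddot\theta/\dot\theta,\qquad\mu_l=\dot u_l/u_l,\qquad e_{jl}=s_j.$$

*Proof.* Under a congruent embedding, the term of $\Delta_l$ indexed by $z$ equals the term indexed by $x=\pi(z)$ multiplied by $\prod_{j<l}S_j(z_j\mid x_1\cdots x_j)$. These multipliers sum to one over $\pi^{-1}(x)$, which proves invariance. All terms of (12) are non-negative, and they all vanish only when $M=N$.

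The function $K_{s_l}(p^x,q^x)$ vanishes on the diagonal together with its first derivatives. Its term therefore contributes to a derivative of $D$ on the diagonal only if at least two of the differentiations are along the factor $x$. This gives the metric and the fibre connections $\nabla^{(s_l)}$. For $X$ on $\mathcal B_l$ it also gives

$$-XV\bar WD=X\log\Big(u_l\prod_{j<l}p_j(x)^{s_j}\Big)\,g(V,W),$$

which identifies $\mu_l$ and $e_{jl}$. Lastly, $\gamma=\ddot\theta\dot\eta$ and $\dot\theta\dot\eta=1$. □

### 5.2 The Characterization Theorem

The main result consists of the next theorem and its converse.

**Theorem 1.** *Let $(g,T)$ be an invariant statistical structure that is dually flat on $\mathcal M_{(3,\dots,3)}$. Then, on all the manifolds $\mathcal M_{\mathbf n}$, it is induced by a divergence of power type, by one of logarithmic type, or by the reverse of one of logarithmic type.*

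*Proof.* We extract two equations from the curvature, solve them for the functions of Proposition 3, and compare with Proposition 4. Since these functions do not depend on $\mathbf n$, we may work on $\mathcal M_{(3,\dots,3)}$.

*Part I: Two curvature equations*

Fix a context $x$ of stage $l$. Let $U,V,W$ be fields on the factor $x$, and let $X,Y$ be fields on $\mathcal B_l$. By (14), $\nabla_XY$ is again a field on $\mathcal B_l$. Since $[X,V]=0$,

$$R(X,V)Y=\nabla_X(\xi_x(Y)V)-\xi_x(\nabla_XY)V=\big((\nabla_X\xi_x)(Y)+\xi_x(X)\xi_x(Y)\big)V.$$

Both connections are flat, so

$$\nabla\xi_x+\xi_x\otimes\xi_x=0,\qquad\nabla^*\zeta_x+\zeta_x\otimes\zeta_x=0\qquad\text{on }\mathcal B_l.\tag{15}$$

The field $\zeta_x^\sharp$ lives on $\mathcal B_l$, so $\nabla_U\zeta_x^\sharp=\langle\xi_x,\zeta_x\rangle U$. The component of $\nabla_U\nabla_VW$ along the factor $x$ is therefore

$$\nabla^{(s_l)}_U\nabla^{(s_l)}_VW-w_x\langle\xi_x,\zeta_x\rangle h(V,W)U.$$

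By (4), the corresponding component of $R(U,V)W$ is

$$\big(s_l(1-s_l)-w_x\langle\xi_x,\zeta_x\rangle\big)\big(h(V,W)U-h(U,W)V\big).$$

The factor has dimension two, and hence

$$w_x\langle\xi_x,\zeta_x\rangle=s_l(1-s_l).\tag{16}$$

*Part II: Consequences of (15)*

By (15), $\nabla\xi_x$ is symmetric. Thus $0=d\xi_x=\sum_j\dot e_{jl}\,d\rho\wedge d\log p_j(x)$, and every $e_{jl}$ is constant.

Choose $u_l>0$ with $\dot u_l/u_l=\mu_l$ and put $v_l=c_l/u_l$, so that $\dot v_l/v_l=\nu_l$. Evaluating (15) on $(\partial,\partial)$ gives $\ddot u_l=\gamma\dot u_l$ and $\ddot v_l=-\gamma\dot v_l$. Choose $\theta,\eta$ with $\dot\theta=\exp\int\gamma\,d\rho$ and $\dot\eta=1/\dot\theta$. Then

$$u_l\in\operatorname{span}\{1,\theta\},\qquad v_l\in\operatorname{span}\{1,\eta\}.\tag{17}$$

In particular, each of $\mu_l,\nu_l$ vanishes either everywhere or nowhere, and $\dot u_l\dot v_l$ is constant.

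Next let $1\le j<l$, let $y=x_1\cdots x_{j-1}$, and write $e=e_{jl}$. By (14) and (5), the restriction of the first equation in (15) to the factor $y$ is

$$e(e-s_j)\,(d\log p_j(x))^2+\big(w_y\langle\xi_x,\zeta_y\rangle-e(1-s_j)\big)h=0.$$

The two forms have ranks one and two, so $e(e-s_j)=0$. The dual equation gives $(1-e)(s_j-e)=0$. Subtracting, we obtain

$$e_{jl}=s_j.\tag{18}$$

Finally, evaluate (15) on $(\partial,V)$ with $V$ on the factor $y$. Since $\nabla_\partial V=\mu_jV$ and $\nabla^*_\partial V=\nu_jV$, this gives

$$s_j(\mu_l-\mu_j)=0,\qquad(1-s_j)(\nu_l-\nu_j)=0\qquad(j<l).\tag{19}$$

*Part III: Consequences of (16)*

Put $\lambda_j=s_j(1-s_j)/c_j$ and $P_j=P(x_1\cdots x_j)$, with $P_0=1$. By (5) and (18), equation (16) becomes

$$\mu_l\nu_l+\sum_{1\le j<l}\lambda_j\Big(\frac1{P_j}-\frac1{P_{j-1}}\Big)=\frac{\lambda_l}{P_{l-1}}.$$

At fixed mass the functions $1,1/P_1,\dots,1/P_{l-1}$ are linearly independent. Comparing coefficients shows that there is a single function $\lambda$ with

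$$\mu_l\nu_l=\frac{s_l(1-s_l)}{c_l}=\lambda\qquad(1\le l\le d).\tag{20}$$

Hence $s_l(1-s_l)=\dot u_l\dot v_l$ is constant, and by continuity so is $s_l$. It follows that $\lambda$ vanishes either nowhere or everywhere.

Suppose that it vanishes nowhere. Then $s_1\notin\{0,1\}$, and (19) gives $\mu_l=\mu_1$ for all $l$. By (17) we may replace $\theta$ with $u_1$ and $\eta$ with $v_1/(s_1(1-s_1))$, keeping $\ddot\theta/\dot\theta=\gamma$ and $\dot\theta\dot\eta=1$. Now $\theta\eta=1/\lambda$, so $c_l=s_l(1-s_l)\theta\eta$ and $\mu_l=\dot\theta/\theta$. By Proposition 4 and (18), these are the data of the divergence (10).

Suppose that $\lambda=0$. Then every $s_l\in\{0,1\}$. By (19) with $j=1$, either all $\mu_l$ coincide or all $\nu_l$ coincide. Since $\mu_l\nu_l=0$, either all $\mu_l$ vanish or all $\nu_l$ vanish. After exchanging $\nabla$ and $\nabla^*$ if necessary, we may assume the latter and take $v_l=1$, $u_l=c_l$. Then (17) and (19) are the conditions of Definition 6. By Proposition 4 the structure is induced by (11). □

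**Theorem 2.** *The divergences of power type and of logarithmic type, and their reverses, are invariant and flat on every $\mathcal M_{\mathbf n}$. There are no other invariant flat divergences.*

*Proof.* Invariance is part of Proposition 4, and flatness is preserved by reversal. A divergence of power type equals

$$\psi(\tau)+\varphi(\sigma)-\sum_{|x|=d}\Big(\theta(\tau)\prod_jp_j(x)^{s_j}\Big)\Big(\eta(\sigma)\prod_jq_j(x)^{1-s_j}\Big).$$

This has $n_1\cdots n_d=\dim\mathcal M_{\mathbf n}$ products, as (3) requires.

For the logarithmic type write $\omega_x=\omega_x^+(P)\,\omega^-_x(Q)$. Here $\omega^+_x$ is the product of the $p_j(x)$ with $s_j=1$, and $\omega_x^-$ is the product of the $q_j(x)$ with $s_j=0$. Then

$$D=D_0+\sum_{l=1}^d(2s_l-1)\sum_{|x|=l}c_l(\tau)\,\omega_x^+\omega_x^-\big(\log p_l(x)-\log q_l(x)\big).\tag{21}$$

Let $m^+$ and $m^-$ be the sums of $n_1\cdots n_{l-1}(n_l-1)$ over the stages with $s_l=1$ and $s_l=0$ respectively. Then $1+m^++m^-=\dim\mathcal M_{\mathbf n}$.

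Let $\Omega^\pm$ be the span of the $\omega_x^\pm$ over all words, including the empty word. For a context $x$ of stage $l$ we have $\omega^+_{xi}=\omega^+_x$ if $s_l=0$, and $\sum_i\omega^+_{xi}=\omega^+_x$ if $s_l=1$. Induction on the length gives $\dim\Omega^+\le1+m^+$, and similarly $\dim\Omega^-\le1+m^-$. This is the dimension count for the sequence form of a game (von Stengel, 1996).

Each term of (21) containing $\log p_l$ is a function of $M$ times an element of $\Omega^-$. Since $1\in\Omega^-$, these terms add up to a function of $M$ plus at most $m^-$ products.

Each term containing $\log q_l$ is $c_l\omega^+_x$ times a function of $N$. Let $j$ be the first stage with $s_j=1$, or $j=d$ if there is none. For $l<j$ we have $\omega_x^+=1$, and for $l\ge j$ the function $c_l$ is a multiple of $c_j$. So every $c_l\omega_x^+$ lies in

$$\operatorname{span}\{1,\theta\}+c_j\Omega^+.$$

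This space has dimension at most $2+m^+$, because $c_j$ belongs to both summands. These terms, together with the product $\theta(\tau)\eta(\sigma)$ from $D_0$, therefore add up to a function of $N$ plus at most $1+m^+$ products. This proves (3).

Finally, by Proposition 1 and Theorem 1, any invariant flat divergence induces the same structure as one of the listed divergences. Both are flat, so by Proposition 1 they are equal. □

We can now say which invariant metrics come from a flat divergence.

**Corollary 1.** *An invariant metric belongs to an invariant dually flat structure if and only if the curve $\tau\mapsto(c_1,\dots,c_d)$ either stays on a ray from the origin or moves along a straight line with nowhere vanishing velocity. For the metric (7), this means that $B/C$ is constant or that $\tau^2(B,C)$ moves along a straight line with nowhere vanishing velocity.*

*Proof.* For the power type $c_l=s_l(1-s_l)\theta\eta$, so the curve stays on a ray. For the logarithmic type it is $a+b\,\theta(\tau)$ with $a,b\in\mathbb R^d$ and $\theta'\ne0$. This proves necessity.

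Conversely, if the curve is $a+b\,\theta$ with $\theta'\neq0$, take all $s_l=0$ in (11) and determine $\eta$ from $\dot\theta\dot\eta=1$.

If instead $c_l=\kappa_lw(\tau)$ with $\kappa_l,w>0$, choose real $s_l$ with $s_l(1-s_l)=-\kappa_l$. The equations $\mu+\nu=\dot w/w$ and $\mu\nu=-1/w$ have smooth real solutions, because their discriminant is positive. Put $\theta=\exp\int\mu\,d\rho$ and $\eta=-w/\theta$. Then $\dot\theta\dot\eta=\theta\eta\mu\nu=1$, and (10) induces the given metric. The last statement follows from (8). □

Thus every Campbell metric qualifies, and for conditional models the function $A$ plays no role in the criterion. The metric with $A=0$, $B=\tau$, $C=1$ has no invariant flat structure. The metric with $A=0$, $B=\tau^{-2}$, $C=\tau^{-1}$ has one, although $B/C$ is not constant.

### 5.3 Normalized Models and Homogeneous Metrics

As Montúfar et al. (2014) point out, the normalization preserved by congruent embeddings is $|M|=1$. We therefore take the normalized models to be the joint distributions.

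**Corollary 2.** *The invariant flat divergences on joint distributions are exactly $\sum_l\kappa_l\Delta_l$, with constants $\kappa_l>0$ and $s\in\{0,1\}^d$. For each metric $\sum_l\kappa_l\mathbb E[X_l^2]$ there are $2^d$ of them.*

*Proof.* If $D$ is invariant and flat on joint distributions, then so is $\frac12(\tau-\sigma)^2+D(P,Q)$ on the cone. In its representation (12), the sum over $l$ equals $D(P,Q)$ and does not depend on the masses. This excludes the power type and gives the stated form. Conversely, the count in the proof of Theorem 2, with the mass omitted, gives at most $m^++m^-$ products. Distinct $s$ give distinct connections. □

For $d=2$ and the Fisher metric, two of the four divergences are the relative entropy and its reverse. The other two are

$$\sum_iP(i)\log\frac{P(i)}{Q(i)}+\sum_iP(i)\sum_jQ(j|i)\log\frac{Q(j|i)}{P(j|i)}$$

and its reverse. They compare the marginals in one direction and the conditionals in the other, and yet are Bregman divergences.

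To treat the metrics that scale linearly with the mass, let

$$I_s(\tau,\sigma)=\frac{s\tau+(1-s)\sigma-\tau^s\sigma^{1-s}}{s(1-s)},\qquad I_1(\tau,\sigma)=I_0(\sigma,\tau)=\tau\log\frac\tau\sigma-\tau+\sigma.$$

**Corollary 3.** *Let $c_l=\kappa_l\tau$ for $0\le l\le d$. The invariant flat divergences inducing this metric are exactly*

$$D=\kappa_0I_{s_0}(\tau,\sigma)+\tau^{s_0}\sigma^{1-s_0}\sum_{l=1}^d\kappa_l\Delta_l,\qquad\frac{s_0(1-s_0)}{\kappa_0}=\cdots=\frac{s_d(1-s_d)}{\kappa_d}.\tag{22}$$

*Proof.* The condition on $c_0$ is $\theta'\eta'=\kappa_0/\tau$. For the power type, the other conditions say that $\theta\eta=\Lambda\tau$ and $\kappa_l=\Lambda s_l(1-s_l)$ for a constant $\Lambda\ne0$. With $s_0=\tau\theta'/\theta$, the first condition becomes $\kappa_0=\Lambda s_0(1-s_0)$. So $s_0$ is constant and $\theta(\tau)\eta(\sigma)=\Lambda\tau^{s_0}\sigma^{1-s_0}$, which gives (22).

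For the logarithmic type, $\theta$ must be affine in $\tau$ and every $s\in\{0,1\}^d$ is allowed. This is (22) with $s_0=1$, and the reverses have $s_0=0$. Every solution of the equations in (22) arises from one of these choices. □

Stages can thus carry different exponents, coupled through the metric. For example, take $d=2$, $s_0=s_1=s$ and $s_2=t$, with $s,t\notin\{0,1\}$. The affine coordinates are $\theta_{ij}=|M_i|^{s-t}M_{ij}^t$, and the Bregman potential is a multiple of the mixed-norm expression $\sum_i(\sum_j\theta_{ij}^{1/t})^{t/s}$.

Even for $d=1$ and the Fisher metric, (22) consists of two lines, $s_0=s_1$ and $s_0=1-s_1$. The first gives the $\alpha$-divergences. The second shows that they cease to be unique once decomposability is dropped. The values $s_0\in\{0,1\}$ correspond to the connections on the half-line found by Fujitani (2022).

### 5.4 Monotone Divergences

**Theorem 3.** *An invariant flat divergence is monotone if and only if $s_1=\cdots=s_d$ and $c_1\ge\cdots\ge c_d$ on $\mathbb R_+$.*

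*Proof.* Both conditions are unchanged by reversal, so it suffices to treat (10) and (11). Markov morphisms preserve $\tau$ and $\sigma$, and hence $D_0$.

Suppose that all $s_l=s$ and that the $c_l$ are ordered. For the power type, $D-D_0$ is a positive function of $(\tau,\sigma)$ times $K_s(P,Q)$, so $D$ is monotone. For the logarithmic type, let $P^{[l]}$ be the marginal of the first $l$ letters and put $c_{d+1}=0$. The chain rule for relative entropy gives

$$D-D_0=\sum_l(c_l-c_{l+1})K_s(P^{[l]},Q^{[l]}).$$

A Markov morphism acts on each of these marginals by a stochastic map, so $D$ is again monotone.

Conversely, let $D$ be monotone. Fix $l<d$ and write $s=s_l$, $t=s_{l+1}$. Take binary alphabets. Let $(x_l,x_{l+1})=(i,j)$ have probability $r_ip^i_j$ under $P$ and $\tilde r_iq^i_j$ under $Q$, and let all other letters be independent fair coins. Apply the morphism that emits a fair coin at stage $l$, emits the pair $(i,j)$ at stage $l+1$, and keeps the other letters.

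For the logarithmic type take $p^i=q^i$. Monotonicity gives

$$c_{l+1}K_t(r,\tilde r)\le c_lK_s(r,\tilde r)$$

for all $r,\tilde r$. Neither of $K_0,K_1$ is bounded by a multiple of the other, so $s=t$, and then $c_{l+1}\le c_l$.

For the power type let $\varepsilon$ be the sign of $\theta\eta$, and let $J_i=\sum_j(p^i_j)^t(q^i_j)^{1-t}$. Comparing $H$ before and after the morphism gives

$$\varepsilon\sum_{i=1}^2\big(r_i^t\tilde r_i^{1-t}-r_i^s\tilde r_i^{1-s}\big)J_i\ge0.$$

The $J_i$ range independently over $(0,1]$ if $0<t<1$, and over $[1,\infty)$ otherwise. In both cases we may divide by $J_1$ and let $J_2/J_1\to0$. This gives $\varepsilon((r_1/\tilde r_1)^{t-s}-1)\ge0$ for all $r_1,\tilde r_1\in(0,1)$. Hence $s=t$, and then $c_l=c_{l+1}$. □

## 6 An Axiomatic Path from AdaBoost to Logistic Regression

Let $d=2$, so that $M$ is a $k\times m$ matrix whose rows correspond to examples and whose columns correspond to labels. Call a divergence additive if $D(M,N)=\sum_i\delta_m(M_i,N_i)$ for some functions $\delta_m$ of two rows. For $\kappa>0$ put

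$$\begin{aligned}D^\kappa(M,N)&=\sum_{ij}I_1(M_{ij},N_{ij})+(\kappa-1)\sum_iI_1(|M_i|,|N_i|)\\&=\sum_i\Big(|M_i|K_1(p^i,q^i)+\kappa I_1(|M_i|,|N_i|)\Big).\end{aligned}\tag{23}$$

Weighted chain rules of this kind are known as dilated entropies (Hoda et al., 2010) and multilevel relative entropies (Asadi and Abbe, 2020), and they underlie the nested logit model (Fosgerau et al., 2020). The next theorem derives them from axioms.

**Theorem 4.** *A divergence on the cones $\mathbb R_+^{k\times m}$ is flat, monotone and additive if and only if, up to a positive factor and reversal, it is either an $\alpha$-divergence $\sum_{ij}I_s(M_{ij},N_{ij})$ with $s\notin\{0,1\}$, or $D^\kappa$ with $\kappa\ge1$. In the first case the metric (7) has $B=0$. In the second, $\kappa=1+B/C$.*

*Proof.* Let $D$ have the three properties. It is invariant, so splitting every row into $z$ equal rows gives $D(M,N)=zD(M/z,N/z)$. By continuity $D$ is homogeneous of degree one. Hence $c_l=\kappa_l\tau$, and $D$ has the form (22).

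Additivity makes distinct rows orthogonal, so $A=0$ and $\kappa_0=\kappa_1$. Replacing $q^1$ with $p^1$, while keeping $|N_1|$ fixed, decreases $D$ by

$$\kappa_2(\tau/\sigma)^{s_0-s_1}|M_1|^{s_1}|N_1|^{1-s_1}K_{s_2}(p^1,q^1).$$

By additivity this cannot depend on the other rows, so $s_0=s_1$. Theorem 3 gives $s_1=s_2$ and $\kappa_1\ge\kappa_2$.

Let $s$ be the common exponent. If $s\notin\{0,1\}$, then (22) forces the $\kappa_l$ to be equal, and (9) gives $D=\kappa_0\sum I_s(M_{ij},N_{ij})$. If $s=1$, then $D=\kappa_2D^\kappa$ with $\kappa=\kappa_1/\kappa_2\ge1$. If $s=0$, then $D$ is the reverse of this.

Conversely, these divergences are additive by inspection, flat by Corollary 3 and monotone by Theorem 3. The statements about $B$ follow from (8). □

We now insert $D^\kappa$ into the primal problem of Lebanon and Lafferty (2001). Let $y_i$ be the observed label of example $i$, and let $F(i,j)$ be a vector of features. Put

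$$G_{ij}=F(i,j)-F(i,y_i),\qquad Z_i(\beta)=\sum_jq^i_j\,e^{\langle\beta,G_{ij}\rangle}.$$

Extend $D^\kappa(\cdot,N)$ to non-negative matrices by continuity.

**Proposition 5.** *For every $\kappa>0$,*

$$\min\Big\{D^\kappa(M,N):M\ge0,\ \sum_{ij}M_{ij}G_{ij}=0\Big\}=-\inf_\beta\sum_i|N_i|\,\kappa\big(Z_i(\beta)^{1/\kappa}-1\big).\tag{24}$$

*Proof.* By the second line of (23), $\Phi=D^\kappa(\cdot,N)$ is a closed convex function. We compute its conjugate at a matrix $\Theta$ row by row. Maximizing over $p^i$ leaves

$$|M_i|\log\sum_jq^i_je^{\Theta_{ij}}-\kappa I_1(|M_i|,|N_i|).$$

Maximizing over $|M_i|$ then gives

$$\Phi^*(\Theta)=\sum_i\kappa|N_i|\Big(\big(\textstyle\sum_jq^i_je^{\Theta_{ij}}\big)^{1/\kappa}-1\Big).$$

Since $\Phi^*$ is finite everywhere, Fenchel duality gives $\min_{L^\perp}\Phi=-\inf_L\Phi^*$ for every subspace $L$ (Rockafellar, 1970, Section 31). Take for $L$ the set of matrices $\Theta_{ij}=\langle\beta,G_{ij}\rangle$. □

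At $\kappa=1$ the sum in (24) is $\sum N_{ij}e^{\langle\beta,G_{ij}\rangle}-|N|$, the exponential loss of AdaBoost. As $\kappa\to\infty$ it converges to $\sum|N_i|\log Z_i(\beta)$, which up to a constant is the negative log-likelihood of logistic regression. On the primal side, the second term in the first line of (23) becomes the normalization constraint $|M_i|=|N_i|$.

For uniform $q^i$, let $p_\beta(j|i)\propto e^{\langle\beta,F(i,j)\rangle}$. The loss of example $i$ is then an increasing affine function of $p_\beta(y_i|i)^{-1/\kappa}$. This is the $\alpha$-loss studied by Sypherd et al. (2022), whose parameter, unrelated to that of the $\alpha$-connections, here equals

$$\frac{\kappa}{\kappa+1}=\frac{B+C}{B+2C}.$$

Those authors remark that there may be many ways to interpolate between the exponential and logistic losses. Theorem 4 singles out this one, and identifies its parameter with the ratio $B/C$ in the metric. It also explains why AdaBoost is an endpoint. For $0<\kappa<1$ the divergence $D^\kappa$ is still invariant, flat and additive, but it violates data processing.

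## 7 Discussion

We have classified the invariant dually flat structures on conditional models and given the canonical divergence of each. Two parts of the answer have no counterpart for a single random variable. Flatness restricts the invariant metric, through the straight-line condition of Corollary 1. It also permits different exponents at different stages of conditioning, a freedom that data processing then removes.

Our proof differentiates the divergence, and it would be interesting to know whether smoothness can be deduced from monotonicity and the representation (3). It also remains open whether the metrics excluded by Corollary 1 can belong to a dually flat structure whose connection is not invariant.

## References

Amari, S. (2009). α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory*, 55.

Amari, S. and Nagaoka, H. (2000). *Methods of Information Geometry*. American Mathematical Society.

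Asadi, A. R. and Abbe, E. (2020). Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *Journal of Machine Learning Research*, 21.

Campbell, L. L. (1986). An extended Čencov characterization of the information metric. *Proceedings of the American Mathematical Society*, 98.

Čencov, N. N. (1982). *Statistical Decision Rules and Optimal Inference*. American Mathematical Society.

Collins, M., Schapire, R. E. and Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48.

Eguchi, S. (1992). Geometry of minimum contrast. *Hiroshima Mathematical Journal*, 22.

Fosgerau, M., Melo, E., de Palma, A. and Shum, M. (2020). Discrete choice and rational inattention: a general equivalence result. *International Economic Review*, 61.

Fujitani, Y. (2022). Information geometry of warped product spaces. arXiv:2202.02762.

Hoda, S., Gilpin, A., Peña, J. and Sandholm, T. (2010). Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35.

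Jiao, J., Courtade, T. A., No, A., Venkat, K. and Weissman, T. (2014). Information measures: the curious case of the binary alphabet. arXiv:1404.6810.

Lebanon, G. (2004). An extended Čencov-Campbell characterization of conditional information geometry. *Uncertainty in Artificial Intelligence*. arXiv:1207.4139.

Lebanon, G. and Lafferty, J. (2001). Boosting and maximum likelihood for exponential models. *Advances in Neural Information Processing Systems*, 14.

Montúfar, G., Rauh, J. and Ay, N. (2014). On the Fisher metric of conditional probability polytopes. arXiv:1404.0198.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schwachhöfer, L., Ay, N., Jost, J. and Lê, H. V. (2017). Congruent families and invariant tensors. arXiv:1705.11014.

Sypherd, T., Diaz, M., Cava, J. K., Dasarathy, G., Kairouz, P. and Sankar, L. (2022). A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Transactions on Information Theory*, 68. arXiv:1906.02314.

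Todjihounde, L. (2006). Dualistic structures on warped product manifolds. *Differential Geometry – Dynamical Systems*, 8.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14.
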